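\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Inverting the Real Part of a Butterfly Factorization\\
Is as Hard as Solving General Sparse Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square dyadic butterfly matrix is inverted factor by factor. The cosine, sine and Hartley transforms, which are real parts of such matrices, also have fast inverses. We show that a fast solver for all real parts of butterflies would be a fast solver for all sparse linear systems. Every real square system with $s$ nonzero coefficients reduces exactly, in a near-linear number of operations, to one system with matrix $(\cos(2\pi kj/n+\alpha_k+\beta_j))_{k,j}$ of size $n=O(s\log^2 s)$. It also reduces to one symmetric circulant-plus-diagonal system. For systems with a bounded number of nonzeros per row and column, the condition number grows by a factor $O(\log^2 s)$ only. Systems with polynomially bounded condition number further reduce, with inverse-polynomial error, to a square submatrix of a Discrete Fourier Transform of a suitable length $s^{1+o(1)}$. Finally, we prove an unconditional bound. For large $n=2^p$, some of these cosine matrices have condition number at most $5/4$, and yet a chainable butterfly factorization needs $n^2/(\log n)^{O(1)}$ parameters to approximate their inverse to relative Frobenius error $10^{-3}$, in every ordering of the rows and columns.
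\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tructured} matrices are used in signal processing and scientific computing for two tasks: applying an operator, and solving linear systems with it. Butterfly factorizations \cite{li2015,dao2019,le2025} handle the first task at near-linear cost for many operators. In the square dyadic case, which contains the Fast Fourier Transform (FFT), they also handle the second, since each factor splits into $2\times2$ blocks that can be inverted separately \cite{meng2022}.

Chaumette, Gribonval and Riccietti \cite{cgr2026} recently showed that the real part of a complex butterfly with a chainable architecture is a real butterfly with blocks twice as large. This gives real factorizations of the Discrete Cosine, Sine and Hartley Transforms (DCT, DST, DHT). The outer factors are now rectangular, so the product can no longer be inverted factor by factor. Still, all three transforms have fast inverses. Does taking the real part preserve fast inversion, as it preserves fast multiplication?

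This is a basic case of the problem of inverting a butterfly factorization, which was raised in \cite{li2015}. Existing direct solvers use additional properties of the operator. Those of \cite{feliu2021,liliu2026} exploit the hierarchical structure of the normal matrix of a Fourier integral operator. That of \cite{liu2016} relies on the observation that certain inverses arising in scattering are again compressible as butterflies. We are not aware of a result saying what the butterfly structure alone implies. A similar gap exists for convolutions: Toeplitz systems are solved exactly in $O(n\log^2n)$ operations \cite{bgy1980}, whereas Toeplitz-plus-diagonal systems are treated by preconditioned iterations \cite{ngpan2010}.

In this letter we show that both problems contain the general sparse linear system. Our contributions are the following.
\begin{itemize}
\item Every square system with $s$ nonzero coefficients reduces exactly to a system of size $O(s\log^2s)$ whose matrix is the real part of a Discrete Fourier Transform (DFT) with modulated rows and columns. It also reduces to a symmetric circulant-plus-diagonal system (Theorem~\ref{thm:main}). In exact arithmetic, these classes therefore have the same worst-case complexity exponent as the class of all matrices with a fast linear multiplication algorithm (Corollary~\ref{cor:equiv}).
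\item For polynomially bounded condition number and inverse-polynomial error, plain submatrices of the DFT are already as hard, at a length $s^{1+o(1)}$ of the form $2\cdot3^a5^b$ (Theorem~\ref{thm:sub}).
\item The inverse of a well-conditioned real part of a butterfly can require almost $n^2$ parameters as a chainable butterfly, or as a block matrix of such butterflies, even at relative Frobenius error $10^{-3}$ (Theorem~\ref{thm:lower}).
\end{itemize}

Reductions from general to structured linear systems were developed by Kyng and Zhang \cite{kz2017} for sparse generalizations of graph Laplacians, and encoding a computation by elimination goes back at least to Valiant \cite{valiant1979}. Our targets are dense matrices with only $O(n)$ parameters. To our knowledge, such reductions were not known for them.

\section{Notations and background}

We write $\|\cdot\|$ for the spectral norm, $\cond(\m A)=\|\m A\|\|\m A^{-1}\|$, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The submatrix of $\m A$ with rows $\cI$ and columns $\cJ$ is $\m A_{\cI,\cJ}$; these sets may be listed in any order. The unitary DFT matrix $\m F_n$ has entries $n^{-1/2}e^{2\pi\ii kj/n}$, $0\le k,j<n$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides powers of the logarithm. We count exact arithmetic operations, comparisons, square roots and integer parts at unit cost, and roots of unity are given.

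\begin{definition}[Kronecker-sparse factors and chainability \cite{le2025,cgr2026}]\label{def:ks}
A \emph{Kronecker-sparse factor} with pattern $(a,b,c,d)$ is a matrix whose support lies in that of $\m I_a\otimes\m 1_{b\times c}\otimes\m I_d$. It has $abcd$ parameters. A product $\m K_1\cdots\m K_L$ with patterns $(a_\ell,b_\ell,c_\ell,d_\ell)$ is \emph{chainable} if, for all $\ell<L$,
\[
a_\ell c_\ell d_\ell=a_{\ell+1}b_{\ell+1}d_{\ell+1},\qquad
d_\ell\mid b_{\ell+1}d_{\ell+1},\qquad a_\ell\mid a_{\ell+1},\qquad d_{\ell+1}\mid d_\ell .
\]
\end{definition}

For $n=2^p$, a \emph{factor of stride $h$} is one with pattern $(n/(2h),2,2,h)$. A \emph{square dyadic butterfly} is a product of $p$ factors of strides $n/2,\ldots,2,1$. By \cite{cgr2026}, its real part has a real chainable factorization with $O(n\log n)$ parameters. We will only need very particular real parts.

\begin{definition}[Phased cosine matrix]
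For $\alpha,\beta\in\bbR^n$, the \emph{phased cosine matrix} $\m M(\alpha,\beta)$ is
\[
\Re\big(\diag(e^{\ii\alpha})\,\m F_n\diag(e^{\ii\beta})\big)
= n^{-1/2}\big(\cos(2\pi kj/n+\alpha_k+\beta_j)\big)_{k,j}.
\]
\end{definition}

For $n=2^p$, the FFT shows that $\m M(\alpha,\beta)$ is the real part of a unitary square dyadic butterfly, up to the bit-reversal permutation of its columns.

\begin{example}
The DHT, the DCT-II and the DST-II are phased cosine matrices with $\beta=0$, up to permutations and real diagonal scalings \cite{makhoul1980}. Every invertible system with $\beta=0$ is solved in $O(n\log n)$ operations. Indeed, equations $k$ and $n-k$ only involve the real and imaginary parts of $(\m F_n\m x)_k$, so it suffices to solve systems of size at most two and apply an inverse FFT.
\end{example}

We repeatedly use the following consequence of block Gaussian elimination. Let
\begin{equation}\label{eq:schur}
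\m Y=\begin{pmatrix}\m Y_{11}&\m Y_{12}\\ \m Y_{21}&\m Y_{22}\end{pmatrix},\qquad
\m Z=\m Y_{11}-\m Y_{12}\m Y_{22}^{-1}\m Y_{21}.
\end{equation}
Then $\m Y$ and its Schur complement $\m Z$ have kernels of the same dimension. If $\m Z$ is invertible, $\m Z^{-1}$ is the leading block of $\m Y^{-1}$. If moreover $\m Y_{12}$, $\m Y_{21}$ and $\m Y_{22}^{-1}$ have norm $O(1)$, then $\|\m Y^{-1}\|=O(1+\|\m Z^{-1}\|)$.

\section{Main result}\label{sec:main}

In this section and the next, $\m X$ is a real $m\times m$ matrix with at most $s$ nonzero entries, where $s\ge\max(m,2)$. We assume that it is \emph{normalized}: the largest $\ell_1$ norm of a row or a column is $1$. Then $\|\m X\|\le1$. If $\m X$ is invertible and has at most $d$ nonzeros in each row and column, then
\[
1\le\cond(\m X)\le\|\m X^{-1}\|\le\sqrt d\,\cond(\m X).
\]
We first move all the information in $\m X$ to one diagonal matrix, surrounded by fixed cyclic shifts. We then merge the shifts into a single circulant, and finally encode the circulant in $\alpha$ and the diagonal in $\beta$.

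\subsection{From a sparse matrix to shifts and one diagonal}

Let $N=2^p$ be the smallest power of two with $N\ge5s$, and let $L=8p-3$. Sparse matrices are known to be products of a few butterflies and their transposes \cite{dao2020}. We need a version with control on the norms.

\begin{lemma}\label{lem:route}
There are real $N\times N$ factors $\m K_1,\ldots,\m K_L$, with strides $h_1,\ldots,h_L$ depending only on $N$, such that
\[
\m I_N-\m K_1\cdots\m K_L=\m X\oplus\m I_{N-m}
\]
and every product of consecutive factors has norm at most $2$.
\end{lemma}

\begin{IEEEproof}
The matrix $\m A=\m I_m-\m X$ has at most $2s$ nonzeros. The $\ell_1$ norms $r_k$ of its rows and $c_j$ of its columns are at most $2$.

Give each column of $\m A$ an interval of slots, whose length is the least power of two that is at least $1$ and at least its number of nonzeros. The total length is at most $4s+m\le N$. Placing the intervals by decreasing length makes them disjoint dyadic intervals of $\{0,\ldots,N-1\}$. Assign each nonzero $A_{kj}$ its own slot in the interval of column $j$. Let the $j$-th column of $\m G_c\in\bbR^{N\times m}$ have the entry $(|A_{kj}|/c_j)^{1/2}$ in that slot, for each such $k$, and zeros elsewhere. If $c_j=0$, take any unit vector supported on the interval. Define $\m G_r$ in the same way from the rows. Then
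\[
\m A=\m G_r^\top\m D\,\m P\,\m G_c .
\]
Here $\m P$ is a permutation sending the column slot of each nonzero to its row slot. The diagonal matrix $\m D$ has the entry $\operatorname{sign}(A_{kj})\sqrt{r_kc_j}$ on that row slot and zero on unused slots, so $\|\m D\|\le2$.

A unit vector on a dyadic interval is obtained from the first basis vector of the interval by a binary tree of rotations with decreasing strides. The intervals are disjoint, so they can be treated in parallel. Thus $(\m G_c\ \ \m 0)=\m B_c\m P_c\m\Pi$, where $\m\Pi=\m I_m\oplus\m 0$, the permutation $\m P_c$ sends $j$ to the start of its interval, and $\m B_c$ is a product of $p$ orthogonal factors. The same holds for $\m G_r$, and hence
\[
\m A\oplus\m 0=\m\Pi\,\m P_r^\top\m B_r^\top\m D\,\m P\,\m B_c\m P_c\m\Pi .
\]
Each of the three permutations is a product of $2p-1$ orthogonal factors with fixed strides, computable in $O(N\log N)$ operations, by the Bene\v{s} network \cite{benes1964}. Absorb $\m\Pi$ and $\m D$ into neighboring factors. This leaves $3(2p-1)+2p=L$ factors. One has norm at most $2$ and the others have norm at most $1$.
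\end{IEEEproof}

A \emph{circulant array} is a block matrix whose blocks are real $N\times N$ circulants. Its \emph{mass} is the sum, over all blocks, of the $\ell_1$ norm of the first column of the block.

\begin{lemma}\label{lem:array}
There are circulant arrays $\m Z_0$, $\m U$, $\m V$ depending only on $N$, with $L\times L$, $L\times3L$ and $3L\times L$ blocks, and a diagonal matrix $\m\Lambda$ with entries in $[1,5]$, with the following properties.
\begin{itemize}
\item The three arrays have norm $O(1)$ and total mass at most $16L$. Each column of $\m U$ and each row of $\m V$ is a canonical basis vector.
\item The matrix $\m Z=\m Z_0-\m U\m\Lambda\m V$ satisfies $\dim\ker\m Z=\dim\ker\m X$. If $\m X$ is invertible, then $\m X^{-1}$ is the leading block of $\m Z^{-1}$ and $\|\m Z^{-1}\|\le6L\|\m X^{-1}\|$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\m Z$ be the matrix of the cyclic system
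\[
\m z_\ell-\m K_\ell\m z_{\ell+1}=\m f_\ell\quad(1\le\ell\le L),\qquad \m z_{L+1}:=\m z_1 .
\]
By substitution, this system is equivalent to
\[
(\m X\oplus\m I)\m z_1=\sum_{k=1}^L\m K_1\cdots\m K_{k-1}\m f_k,\qquad
\m z_\ell=\sum_{k=\ell}^L\m K_\ell\cdots\m K_{k-1}\m f_k+\m K_\ell\cdots\m K_L\m z_1\quad(\ell\ge2).
\]
This proves the claims on the kernel and the leading block. It also gives $\|\m z_1\|\le2\sqrt L\|\m X^{-1}\|\|\m f\|$ and $\|\m z_\ell\|\le2\sqrt L\|\m f\|+2\|\m z_1\|\le6\sqrt L\|\m X^{-1}\|\|\m f\|$, which is the bound on $\m Z^{-1}$.

Let $\m S$ be the cyclic shift of size $N$. We can write $\m K_\ell=\sum_{e\in\{-1,0,1\}}\m D_{\ell,e}\m S^{eh_\ell}$ with diagonal matrices $\m D_{\ell,e}$ of norm at most $2$. Let $\m U$ have the block $\m I_N$ in block row $\ell$ and block column $(\ell,e)$. Let $\m V$ have the block $\m S^{eh_\ell}$ in block row $(\ell,e)$ and block column $\ell+1$, taken cyclically. All other blocks are zero. Both arrays have mass $3L$ and norm $\sqrt3$, and $\m Z=\m I-\m U\m D\m V$ with $\m D=\bigoplus\m D_{\ell,e}$. Take $\m\Lambda=\m D+3\m I$ and $\m Z_0=\m I+3\m U\m V$, whose mass is $10L$.
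\end{IEEEproof}

\subsection{From an array of circulants to a single circulant}

Call a real symmetric Toeplitz matrix $\m T=(t_{j-l})_{0\le j,l<\mu}$ \emph{admissible} if $t_0=0$ and $\sum_{|d|<\mu}|t_d|\le1$. In particular $\|\m T\|\le1$.

\begin{lemma}\label{lem:sidon}
A symmetric circulant array with $q\times q$ blocks, zero diagonal blocks and mass at most $1/2$ is a principal submatrix of an admissible circulant whose size $\mu=O(q^2N)$ is a power of two.
\end{lemma}

\begin{IEEEproof}
By the construction of Erd\H{o}s and Tur\'an \cite{et1941}, there are a power of two $Q=O(q^2)$ and integers $\sigma_1,\ldots,\sigma_q\in[0,Q/2)$ whose differences $\sigma_a-\sigma_b$, $a\ne b$, are distinct and nonzero. They remain so modulo $Q$. Write the $(a,b)$ block as $(c_{ab}(x-y))_{x,y\in\bbZ_N}$. Set $\mu=QN$ and define $t$ on $\bbZ_\mu$ by
\[
t_{Qx+\sigma_a-\sigma_b}=c_{ab}(x)\qquad(a\ne b,\ x\in\bbZ_N),
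\]
and by zero elsewhere. This is unambiguous, and $t$ is even because the array is symmetric. The injection $(a,x)\mapsto Qx+\sigma_a$ identifies the array with a principal submatrix of $(t_{j-l})$. This includes the diagonal blocks, since $t$ vanishes on multiples of $Q$. Finally, $\sum_{|d|<\mu}|t_d|$ is twice the mass.
\end{IEEEproof}

\begin{proposition}\label{prop:TD}
There are an admissible circulant $\m T$ depending only on $s$, whose size $\mu=O(s\log^2s)$ is a power of two, an index set $\cI$, and a real diagonal matrix $\m\Delta$ with $\|\m\Delta\|\le1$, such that $\m Y=\m T_{\cI,\cI}+\m\Delta$ satisfies $\dim\ker\m Y=2\dim\ker\m X$. If $\m X$ is invertible, then $64L\,\m X^{-1}$ is a submatrix of $\m Y^{-1}$ and $\|\m Y^{-1}\|=O(L^2\|\m X^{-1}\|)$.
\end{proposition}

\begin{IEEEproof}
With the matrices of Lemma~\ref{lem:array}, let
\[
\m Y=\frac1{64L}\begin{pmatrix}
\m U\m\Lambda\m U^\top&\m Z_0&\m U\\
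\m Z_0^\top&\m V^\top\m\Lambda\m V&\m V^\top\\
\m U^\top&\m V&\m\Lambda^{-1}
\end{pmatrix}.
\]
The columns of $\m U$ and the rows of $\m V$ are basis vectors. Hence the three diagonal blocks of $64L\,\m Y$ are diagonal matrices, with entries in $[0,15]$. They give $\m\Delta$. The rest of $\m Y$ is a symmetric circulant array with $5L\times5L$ blocks, zero diagonal blocks and mass at most $1/2$. It depends only on $N$, and Lemma~\ref{lem:sidon} turns it into $\m T_{\cI,\cI}$. Eliminating the block $\m\Lambda^{-1}$ of $64L\,\m Y$ leaves the Schur complement
$\left(\begin{smallmatrix}\m 0&\m Z\\ \m Z^\top&\m 0\end{smallmatrix}\right)$.
We conclude by \eqref{eq:schur} and Lemma~\ref{lem:array}.
\end{IEEEproof}

\subsection{Finding the right phases}

Taking a real part couples each frequency with its opposite. The row phases therefore produce a Toeplitz matrix together with unwanted Hankel terms. The next lemma places these terms outside the window that carries $\m T$.

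\begin{lemma}\label{lem:phases}
Let $\m T$ be admissible of size $\mu$, let $\cI\subseteq\{0,\ldots,\mu-1\}$, and let $\m\Delta=\diag(\delta_j)_{j\in\cI}$ be real with $\|\m\Delta\|\le1$. For $n=8\mu$, there are $\alpha\in\bbR^n$, depending only on $\m T$, and $\beta\in\bbR^n$ such that, with the coordinates $\mu+\cI$ listed first,
\begin{equation}\label{eq:form}
\m M(\alpha,\beta)=\m W\begin{pmatrix}\m T_{\cI,\cI}+\m\Delta&\m 0\\ \m\Gamma&\m I\end{pmatrix}\m D .
\end{equation}
Here $\|\m\Gamma\|\le3$, $\m D$ is diagonal, $\m W$ is applied in $O(n\log n)$ operations, and the singular values of $\m W$ and $\m D$ lie in $[1/3,1]$.
\end{lemma}

\begin{IEEEproof}
Let $\theta_k=\pi(2k+1)/n$. The matrix $\m G=\m F_n\diag(e^{\pi\ii j/n})$ is unitary, with entries $n^{-1/2}e^{\ii\theta_kj}$. For real $\m y$, write $(\m G\m y)_k=u_k(\m y)+\ii v_k(\m y)$. The index $k'=n-1-k$ has the parity opposite to $k$, and $(\m G\m y)_{k'}=u_k(\m y)-\ii v_k(\m y)$. Hence $\m y\mapsto\sqrt2\,(u_k(\m y),v_k(\m y))_{k\text{ even}}$ is an orthogonal map of $\bbR^n$. In the rest of the proof, $k$ is even.

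Put $\tau_k=\sum_{|d|<\mu}t_d\cos(\theta_kd)\in[-1,1]$. Define a real symmetric matrix $\m\Sigma$, of norm at most $3$, by
\[
u_k(\m\Sigma\m y)=2\tau_ku_k(\m y)+v_k(\m y),\qquad v_k(\m\Sigma\m y)=u_k(\m y).
\]
Since $\theta_kn/2\equiv\pi/2\pmod{2\pi}$, its entries are
\begin{align*}
\Sigma_{jl}&=\frac2n\sum_{k\text{ even}}\big[2\tau_k\cos(\theta_kj)\cos(\theta_kl)+\sin(\theta_k(j+l))\big]\\
&=\frac2n\sum_{k\text{ even}}\big[\tau_k\cos(\theta_k(j-l))+\tau_k\cos(\theta_k(j+l))+\cos(\theta_k(j+l-4\mu))\big].
\end{align*}
For an integer $e$ with $|e|<n$, the sum $\frac2n\sum_{k\text{ even}}\cos(\theta_ke)$ is $1$ if $e=0$ and $0$ otherwise. Also, $\tau_k\cos(\theta_ke)=\sum_{|d|<\mu}t_d\cos(\theta_k(e-d))$. For $\mu\le j,l<2\mu$ we have $2\mu\le j+l<4\mu$, so the last two terms contribute nothing and
\begin{equation}\label{eq:window}
\Sigma_{jl}=t_{j-l}\qquad(\mu\le j,l<2\mu).
\end{equation}

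Now let $\m y,\m z$ be real, and put $\m w=\m G(\m y+\ii\m z)$ and $\m r=\m\Sigma\m y-\m z$. We have
\[
w_k=u_k(\m y)-v_k(\m z)+\ii\big(u_k(\m z)+v_k(\m y)\big),\qquad
w_{k'}=u_k(\m y)+v_k(\m z)+\ii\big(u_k(\m z)-v_k(\m y)\big).
\]
Comparing with the definition of $\m\Sigma$ gives
\[
\Re(w_k)=v_k(\m r),\qquad \Re\big((\tau_k+\ii)w_{k'}\big)=u_k(\m r)-\tau_kv_k(\m r).
\]
Choose $e^{\ii\alpha_k}=1$ and $e^{\ii\alpha_{k'}}=(\tau_k+\ii)/\sqrt{1+\tau_k^2}$. Then
\begin{equation}\label{eq:key}
\Re\big(\diag(e^{\ii\alpha})\m G(\m y+\ii\m z)\big)=\m W(\m\Sigma\m y-\m z),
\end{equation}
where $(\m W\m r)_k=v_k(\m r)$ and $(\m W\m r)_{k'}=(u_k(\m r)-\tau_kv_k(\m r))/\sqrt{1+\tau_k^2}$. The matrix $\m W$ is applied with one FFT. In the orthogonal coordinates above, $\sqrt2\,\m W$ consists of $2\times2$ blocks whose rows are unit vectors with inner product at most $1/\sqrt2$ in absolute value. So the squared singular values of $\m W$ lie between $(1-1/\sqrt2)/2>1/9$ and $1$.

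Finally, set $\gamma_{\mu+j}=-\arctan\delta_j$ for $j\in\cI$, set $\gamma_l=-\pi/2$ for all other $l$, and let $\beta_l=\gamma_l+\pi l/n$. By \eqref{eq:key},
\[
\m M(\alpha,\beta)=\m W\big(\m\Sigma\diag(\cos\gamma)-\diag(\sin\gamma)\big).
\]
Let $\m e_l$ denote the basis vectors. Column $l$ of the matrix in parentheses is $(\m\Sigma\m e_l+\delta_j\m e_l)\cos\gamma_l$ if $l=\mu+j$ with $j\in\cI$, and it is $\m e_l$ otherwise. In the first case $\cos\gamma_l\ge1/\sqrt2$. Together with \eqref{eq:window}, this is \eqref{eq:form}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\m X$ be a normalized real $m\times m$ matrix with at most $s$ nonzeros, $s\ge\max(m,2)$. In $\widetilde O(s)$ operations one can construct a phased cosine matrix $\m M=\m M(\alpha,\beta)$, whose size $n=O(s\log^2s)$ is a power of two, and two matrices $\m L,\m R$ of norm at most $1$ that are applied in $O(n\log n)$ operations, with the following properties. We have $\dim\ker\m M=2\dim\ker\m X$ and, if $\m X$ is invertible,
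\[
\m X^{-1}=\m L\,\m M^{-1}\m R,\qquad \|\m M\|\le2,\qquad \|\m M^{-1}\|=O(\|\m X^{-1}\|\log^2s).
\]
The row phases $\alpha$ depend only on $s$.

The same holds with $\m M$ replaced by the sum of a real symmetric circulant, depending only on $s$, and a real diagonal matrix.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:phases} to the data of Proposition~\ref{prop:TD}. By \eqref{eq:form} and \eqref{eq:schur}, the kernels of $\m M$ and $\m Y$ have the same dimension. In the invertible case, $\|\m M^{-1}\|=O(1+\|\m Y^{-1}\|)$ and $\m Y^{-1}$ is the leading block of $\m D\m M^{-1}\m W$. So we take for $\m L$ a set of rows of $\m D/(64L)$, and for $\m R$ a set of columns of $\m W$. As the real part of a unitary matrix, $\m M$ has norm at most $1$.

For the second statement, let $\m C=(\m T+2\m I)^{-1}$, which is a real symmetric circulant. Let $\m\Delta'$ be the diagonal matrix equal to $(\m\Delta-2\m I)^{-1}$ on $\cI$ and to zero elsewhere. Then $\|\m C+\m\Delta'\|\le2$ and
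\[
\m C+\m\Delta'=\m C\big(\m I+(\m T+2\m I)\m\Delta'\big)
=\m C\begin{pmatrix}\m T_{\cI,\cI}+\m\Delta&\m 0\\ \m T_{\cI^c,\cI}&\m I\end{pmatrix}
\begin{pmatrix}(\m\Delta-2\m I)^{-1}&\m 0\\ \m 0&\m I\end{pmatrix}.
\]
This has the form \eqref{eq:form} with the same bounds, and we conclude in the same way. Both constructions consist of sorting, three Bene\v{s} routings, a bounded number of FFTs and $\widetilde O(s)$ further operations.
\end{IEEEproof}

\subsection{Consequences}

A \emph{linear program} of length $n$ means here a straight-line program of $n$ steps, each forming a linear combination of at most two earlier values. A product of sparse factors is a special case.

\begin{corollary}\label{cor:equiv}
Let $\omega\ge1$, and consider the invertible matrices of the following classes, each given by its natural parameters:
\begin{enumerate}
\item[(a)] real matrices with at most $n$ nonzeros;
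\item[(b)] real matrices of size at most $n$ given by a linear program of length $n$;
\item[(c)] real chainable factorizations of size $n=2^p$ with the architecture that \cite{cgr2026} derives from the square dyadic one;
\item[(d)] real parts of unitary square dyadic butterflies of size $n=2^p$;
\item[(e)] phased cosine matrices of size $n=2^p$;
\item[(f)] real Toeplitz-plus-diagonal matrices of size $n$;
\item[(g)] real symmetric circulant-plus-diagonal matrices of size $n$.
\end{enumerate}
If the systems of one class can be solved exactly in $\widetilde O(n^\omega)$ operations, so can those of every class. Likewise, if the inverses in one class have linear programs of length $\widetilde O(n^\omega)$, so do those in every class.
\end{corollary}

\begin{IEEEproof}
Up to bit reversal, (e) is contained in (d), which is contained in (c) by \cite{cgr2026}. Also, (g) is contained in (f). Matrices in (c) and (f) have explicit linear programs of length $O(n\log n)$, so they reduce to (b). Given a program, take its inputs and intermediate values as unknowns, and write one equation per step and one per output. This is a square system with $O(n)$ nonzeros. Eliminating the intermediate values, whose block is unit triangular, gives back the matrix of the program. Thus (b) reduces to (a). Theorem~\ref{thm:main} reduces (a) to (e) and to (g). Each reduction uses one solve, composed with linear programs of length $\widetilde O(n)$.
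\end{IEEEproof}

The value $\omega=2$ is achieved by conjugate gradients on the normal equations. We know of no near-linear algorithm for (a). By the corollary, a near-linear direct solver for real parts of butterflies, or for Toeplitz-plus-diagonal matrices, would provide one.

The reduction also tolerates inexact solvers. If $\m M\m y=\m R\m f$ is solved with relative error $\eta$ in $\m y$, applying $\m L$ gives $\m X^{-1}\m f$ with relative error $O(\eta\|\m X^{-1}\|\log^2s)$, because $\|\m X^{-1}\m f\|\ge\|\m f\|$.

\section{Submatrices of the Fourier transform}

Recovering a signal with known spectral support from some of its samples means solving a system with a submatrix of $\m F_n$. Such a matrix has no continuous parameter, so we must encode $\m X$ in two index sets. We first replace the spectrum of $\m T$ by signs. The idea is the noise shaping used in sigma-delta quantization \cite{dd2003}, in a periodic form.

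\begin{lemma}\label{lem:onebit}
Let $\m T$ be admissible of size $\mu$. Let $r\ge1$, $h\ge2^{r+1}\pi\mu$ and $g\ge4^{r+1}$ be integers, with $g$ odd, and put $\m\Phi=\m F_h\otimes\m F_g$. There is an even function $\chi:\bbZ_h\times\bbZ_g\to\{\pm1\}$ such that $\m C=\m\Phi^*\diag(\chi)\m\Phi$ satisfies
\[
\big|C_{(j,0),(l,0)}-t_{j-l}/2\big|\le4^{-r^2}\qquad(0\le j,l<\mu,\ j\ne l).
\]
\end{lemma}

\begin{IEEEproof}
On functions on $\bbZ_h$, let $(\nabla f)(k)=2f(k)-f(k-1)-f(k+1)$. This operator multiplies $k\mapsto e^{2\pi\ii kd/h}$ by $\lambda_d=4\sin^2(\pi d/h)$, and $0<\lambda_d\le4^{-r}$ for $0<|d|<\mu$. Define the real even functions
\[
w(k)=\frac g4\sum_{0<|d|<\mu}t_d\lambda_d^{-r}e^{2\pi\ii kd/h},\qquad v=\nabla^r\lfloor w\rfloor .
\]
We have $|\nabla^rw|\le g/4$ and $|\nabla^r(w-\lfloor w\rfloor)|\le4^r\le g/4$. As $v$ takes integer values, $|v|\le(g-1)/2$.

Since $g$ is odd, we can fix a symmetric subset of $\bbZ_g$ of each cardinality. Let $\chi(k,\cdot)$ be $+1$ on the one with $(g+1)/2+v(k)$ elements and $-1$ elsewhere. Then $\chi$ is even and $\sum_c\chi(k,c)=2v(k)+1$. For $d=j-l\ne0$,
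\[
C_{(j,0),(l,0)}=\frac1{hg}\sum_k(2v(k)+1)e^{-2\pi\ii kd/h}
=\frac{t_d}2-\frac{2\lambda_d^r}{hg}\sum_k\big(w(k)-\lfloor w(k)\rfloor\big)e^{-2\pi\ii kd/h}.
\]
The last term has modulus at most $\lambda_d^r\le4^{-r^2}$.
\end{IEEEproof}

\begin{theorem}\label{thm:sub}
Let $\m X$ be as in Theorem~\ref{thm:main} and invertible, and let $\kappa\ge\|\m X^{-1}\|$ and $0<\varepsilon\le1$ be given. There are a length
\[
n=2\cdot3^a5^b\le s\,2^{O(\sqrt{\log(s\kappa/\varepsilon)})},
\]
sets $\cI,\cJ\subset\bbZ_n$ of size $n/2$ with $\cI=-\cI$, and matrices $\m L,\m R$ of norm at most $1$ that are applied in $O(n\log n)$ operations, such that $\m M=(\m F_n)_{\cI,\cJ}$ is invertible and
\[
\|\m X^{-1}-\m L\,\m M^{-1}\m R\|\le\varepsilon,\qquad \|\m M^{-1}\|=O\big(\kappa\log^3(s\kappa/\varepsilon)\big).
\]
They are constructed in $\widetilde O(n)$ operations.
\end{theorem}

\begin{IEEEproof}
\emph{Replacing the diagonal by index sets.}
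Take the matrices of Lemma~\ref{lem:array}. Let $\widetilde{\m\Lambda}=\sum_{l=-2}^{B}2^{-l}\m E_l\m E_l^\top$ be the binary expansion of $\m\Lambda$ truncated at an order $B$ to be chosen. Here $\m E_l$ consists of the columns of the identity at which digit $l$ equals one. Concatenate the matrices $2^{-l/2}\m U\m E_l$ horizontally into $\widetilde{\m U}$, and the matrices $2^{-l/2}\m E_l^\top\m V$ vertically into $\widetilde{\m V}$. Both have norm $O(1)$, and $\widetilde{\m U}\widetilde{\m V}=\m U\widetilde{\m\Lambda}\m V$. Set
\[
\m Y_1=\begin{pmatrix}\m Z_0&\widetilde{\m U}\\ \widetilde{\m V}&\m I\end{pmatrix},\qquad
\m Y_2=\begin{pmatrix}\m Z+\widetilde{\m U}\widetilde{\m V}&\widetilde{\m U}\\ \widetilde{\m V}&\m I\end{pmatrix}.
\]
Then $\|\m Y_1-\m Y_2\|\le3\cdot2^{-B}$. By \eqref{eq:schur}, $\m X^{-1}$ is the leading block of $\m Y_2^{-1}$, and $\|\m Y_2^{-1}\|\le K$ for an explicit $K=O(L\kappa)$, with $K\ge1$, that does not depend on $B$. Choose $B=O(\log(s\kappa/\varepsilon))$ so that $3\cdot2^{-B}\le\varepsilon/(4K^2)$.

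Replacing every $\m E_l$ by the full identity shows that $\m Y_1$ is a submatrix of a circulant array $\m Y_0$ with $O(LB)$ block rows and mass $O(LB)$. Apply Lemma~\ref{lem:sidon} to
$\rho\left(\begin{smallmatrix}\m 0&\m Y_0\\ \m Y_0^\top&\m 0\end{smallmatrix}\right)$,
where $\rho\le1$ makes the mass at most $1/2$ and $1/\rho=O(LB)$. We obtain an admissible $\m T$ of size $\mu=O(sL^2B^2)$ and \emph{disjoint} sets $\cA,\cB$ of equal size with $\m T_{\cA,\cB}=\rho\m Y_1$.

\emph{Replacing the spectrum by signs.}
Let $r\ge1$ be the least integer with $(2/\rho)\mu4^{-r^2}\le\varepsilon/(4K^2)$, so that $r=O(\sqrt{\log(s\kappa/\varepsilon)})$. Apply Lemma~\ref{lem:onebit} with $h$ the least allowed power of $3$ and $g$ the least allowed power of $5$. Identify each index $j$ with $(j,0)$. Since $\cA$ and $\cB$ are disjoint,
\[
\|(2/\rho)\m C_{\cA,\cB}-\m Y_2\|\le\varepsilon/(2K^2)\le1/(2K).
\]
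Hence $\m C_{\cA,\cB}$ is invertible, and
\begin{equation}\label{eq:pert}
\|\m C_{\cA,\cB}^{-1}\|\le4K/\rho,\qquad \|(\rho/2)\m C_{\cA,\cB}^{-1}-\m Y_2^{-1}\|\le\varepsilon .
\end{equation}

\emph{Choosing rows and columns.}
Let $n=2hg=O(8^r\mu)$, which obeys the stated bound. As $h$, $g$ and $2$ are pairwise coprime, $\m F_n$ equals $\m\Phi\otimes\m F_2$ after relabeling its rows and its columns by group isomorphisms \cite{good1958}. With $\xi$ ranging over $\bbZ_h\times\bbZ_g$, let
\[
\cI=\{(\xi,(1-\chi(\xi))/2)\},\qquad
\cJ=\{(\xi,1):\xi\in\cB\}\cup\{(\xi,0):\xi\notin\cA\}.
\]
Both sets have $n/2$ elements, and $\cI=-\cI$ because $\chi$ is even. The rows $\cI$ of $\m F_n$ form the matrix $2^{-1/2}(\m\Phi\ \ \diag(\chi)\m\Phi)=2^{-1/2}\m\Phi\,(\m I\ \ \m C)$. Therefore, after reordering,
\[
\sqrt2\,\m\Phi^*\m M=\begin{pmatrix}\m C_{\cA,\cB}&\m 0\\ \m C_{\cA^c,\cB}&\m I\end{pmatrix}.
\]
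Since $\m C$ is unitary, \eqref{eq:schur} and \eqref{eq:pert} give $\|\m M^{-1}\|=O(K/\rho)=O(\kappa L^2B)$. Moreover, $\m C_{\cA,\cB}^{-1}$ is a submatrix of $2^{-1/2}\m M^{-1}\m\Phi$. By \eqref{eq:pert}, we can take for $\m L$ a set of rows of $2^{-3/2}\rho\,\m I$ and for $\m R$ a set of columns of $\m\Phi$. The function $w$ of Lemma~\ref{lem:onebit} is computed with one FFT, and the other steps take $\widetilde O(n)$ operations.
\end{IEEEproof}

When $\kappa/\varepsilon\le s^{O(1)}$, we get $n=s^{1+o(1)}$. A solver with cost $n^{\omega+o(1)}$, $\omega\ge1$, for square Fourier submatrices thus gives one with cost $s^{\omega+o(1)}$ for sparse systems. On both sides, the condition number is polynomially bounded and the error is inverse-polynomial.

Positivity does not remove the difficulty. Since $\cI=-\cI$, the matrix $\m P=(\m F_n)_{\cI,\bbZ_n}^*(\m F_n)_{\cI,\bbZ_n}$ is a real circulant orthogonal projector. Let $\m\Pi$ be the diagonal projector onto $\cJ^c$. The solution of $\m M\m x=\m f$, extended by zero, solves
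\[
(\m P+\m\Pi)\m x=(\m F_n)_{\cI,\bbZ_n}^*\m f .
\]
The matrix $\m P+\m\Pi$ is the Gram matrix of
$\left(\begin{smallmatrix}\m M&(\m F_n)_{\cI,\cJ^c}\\ \m 0&\m I\end{smallmatrix}\right)$,
so it is positive definite with condition number $O(\|\m M^{-1}\|^2)$. The same hardness therefore holds for the sum of a circulant projector and a diagonal projector.

\section{The inverse need not be a butterfly}

The previous results are reductions. We now prove an unconditional lower bound for a format that includes dense, low-rank and butterfly blocks.

\begin{definition}[Butterfly mosaic]
A matrix $\m B$ is a \emph{butterfly mosaic} with $w$ parameters if its set of positions can be partitioned into rectangles $\cI\times\cJ$ with the following property. Each $\m B_{\cI,\cJ}$ is zero or has, in some ordering of its rows and columns, a real or complex chainable factorization, and these factorizations have $w$ parameters in total. The sets $\cI$ and $\cJ$ need not be intervals.
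\end{definition}

Let $\nu(\m B)$ be the minimum of $\sum\rank(\m B_{\cI,\cJ})(|\cI|+|\cJ|)$ over all partitions of the positions into rectangles.

\begin{lemma}\label{lem:mosaic}
An $n\times n$ butterfly mosaic with $w$ parameters satisfies $\nu(\m B)\le2n\sqrt w$.
\end{lemma}

\begin{IEEEproof}
By the Cauchy--Schwarz inequality, it suffices to prove $\nu(\m B)\le2\theta$, where $\theta=\sqrt{n_1n_2w}$, for one chainable product $\m B=\m K_1\cdots\m K_L$ of size $n_1\times n_2$. Put $x_\ell=n_1a_\ell c_\ell$ and $y_\ell=n_2b_\ell d_\ell$, so that $x_\ell y_\ell\le\theta^2$.

The factor $\m K_\ell$ only links indices that are congruent modulo $d_\ell$ and that lie in the same part when both index ranges are cut into $a_\ell$ equal intervals. Let $\ell<L$. By the divisibility conditions of Definition~\ref{def:ks}, $\m K_1\cdots\m K_\ell$ preserves residues modulo $d_\ell$, and $\m K_{\ell+1}\cdots\m K_L$ preserves the part among $a_{\ell+1}$ equal intervals. So $\m B$ splits into $d_\ell a_{\ell+1}$ rectangles of size $(n_1/d_\ell)\times(n_2/a_{\ell+1})$. Each factors through $b_{\ell+1}d_{\ell+1}/d_\ell=a_\ell c_\ell/a_{\ell+1}$ inner indices. This gives $\nu(\m B)\le x_\ell+y_{\ell+1}$.

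For the same reason, $\m B$ has at most $n_1n_2/a_1=y_1$ nonzeros, and at most $n_1n_2/d_L=x_L$. Rectangles of size one give $\nu(\m B)\le2\min(y_1,x_L)$. We may thus assume $y_1>\theta$ and $x_L>\theta$. Then $x_1\le\theta$, so some $\ell$ has $x_\ell\le\theta<x_{\ell+1}$. For this $\ell$ we have $y_{\ell+1}\le\theta$, and $\nu(\m B)\le2\theta$.
\end{IEEEproof}

Let $\m H=\Re(\m F_n)+\Im(\m F_n)$ be the Hartley matrix. It is symmetric and orthogonal, with entries bounded by $\sqrt{2/n}$. Products of three such transforms with random signs in between were used for restricted isometries in \cite{ar2014}. We use one as a test matrix.

\begin{lemma}\label{lem:flat}
For $n=2^p\ge4$, there are diagonal sign matrices $\m D_1,\m D_2$ such that the orthogonal matrix $\m Q=\m H\m D_1\m H\m D_2\m H$ satisfies, for every $n\times n$ butterfly mosaic $\m B$ with $w$ parameters,
\[
|\langle\m Q,\m B\rangle|=O\big(w^{1/4}(\log n)^{7/2}\big)\,\|\m B\|_F .
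\]
\end{lemma}

\begin{IEEEproof}
We use the following estimate of Rudelson and Vershynin \cite{rv2008}; see also \cite[Sec.~12.5]{fr2013}. Let $\m z_1,\ldots,\m z_n\in\bbR^{2n}$ have entries bounded by $\zeta$, let $\epsilon_k$ be independent uniform signs, and let $2\le r\le n$. Then
\begin{equation}\label{eq:rv}
\mathbb E\max_{|\cA|\le r}\Big\|\Big(\sum_k\epsilon_k\m z_k\m z_k^\top\Big)_{\cA,\cA}\Big\|
=O(\zeta\sqrt r\log^2n)\,\Big\|\sum_k\m z_k\m z_k^\top\Big\|^{1/2}.
\end{equation}
By Hoeffding's inequality and a union bound, we can fix $\m D_2$ so that all entries of $\m H\m D_2\m H$ are $O(\sqrt{(\log n)/n})$. Let $\m z_k^\top$ be the rows of $(\m H\ \ \m H\m D_2\m H)$, and let $\m D_1=\diag(\epsilon_k)$. Then $\|\sum_k\m z_k\m z_k^\top\|=2$, and $\m Q$ is the upper right block of $\sum_k\epsilon_k\m z_k\m z_k^\top$. Divide \eqref{eq:rv} by $\sqrt{r/n}$ and sum over $r=2,4,\ldots,n$. Some choice of $\m D_1$ then satisfies
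\[
\|\m Q_{\cI,\cJ}\|\le K\sqrt{(|\cI|+|\cJ|)/n}\quad\text{for all }\cI,\cJ,\qquad K=O\big((\log n)^{7/2}\big).
\]
The case $|\cI|+|\cJ|>n$ follows from $\|\m Q\|=1$. On a partition attaining $\nu(\m B)$, the Cauchy--Schwarz inequality gives
\[
|\langle\m Q,\m B\rangle|\le\sum\|\m Q_{\cI,\cJ}\|\sqrt{\rank\m B_{\cI,\cJ}}\,\|\m B_{\cI,\cJ}\|_F
\le K\sqrt{\nu(\m B)/n}\,\|\m B\|_F .
\]
We conclude with Lemma~\ref{lem:mosaic}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every sufficiently large $n=2^p$, some $n\times n$ phased cosine matrix $\m M$ with $\cond(\m M)\le5/4$ has the following property. Every butterfly mosaic $\m B$ with $\|\m B-\m M^{-1}\|_F\le10^{-3}\|\m M^{-1}\|_F$ has at least $c\,n^2/(\log n)^{14}$ parameters.
\end{theorem}

\begin{IEEEproof}
Take $\m D_1,\m D_2,\m Q$ from Lemma~\ref{lem:flat}, and let $t=1/20$ and $\eta=\arctan t$. Let $\m M=\m M(\alpha,\beta)$ with $\alpha_k=-\pi/4+\eta(\m D_1)_{kk}$ and $\beta_j=\eta(\m D_2)_{jj}$. Let $\m J$ be the permutation $j\mapsto-j$ of $\bbZ_n$, so that $\m H\m J=\m J\m H=\Re(\m F_n)-\Im(\m F_n)$. The addition formulas give
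\[
\frac{\sqrt2}{\cos^2\eta}\,\m M
=\m H+t(\m D_1\m J\m H+\m H\m J\m D_2)-t^2\m D_1\m H\m D_2=(\m I+\m E)\m H,
\]
where $\m E=t(\m U+\m V)-t^2\m U\m V$, with the orthogonal matrices $\m U=\m D_1\m J$ and $\m V=\m H\m J\m D_2\m H$. Since $\|\m E\|\le2t+t^2=0.1025$, we have $\cond(\m M)\le5/4$.

The statement is invariant under scaling, so we may replace $\m M^{-1}$ by $\m G=\m H(\m I+\m E)^{-1}$, which has $\|\m G\|_F\le1.115\sqrt n$. Expand the Neumann series and use $\m H\m U\m V=\m Q$:
\[
\m G=2t^2\m Q+\m H\big(\m I-t\m U-t\m V+t^2(\m U^2+\m V^2+\m V\m U)\big)+\m G_3 .
\]
The terms of degree at least three in $t$ satisfy
\[
\|\m G_3\|\le(1-2t-t^2)^{-1}-(1+2t+5t^2)<0.0018 .
\]
The six middle terms are multiples of $\m H$, $\m H\m U$, $\m J\m D_2\m H$, $\m H\m U^2$, $(\m J\m D_2)^2\m H$ and $\m J\m D_2\m H\m U$. Each is $\m H$ multiplied by signed permutations, hence a butterfly mosaic with $O(n\log n)$ parameters by \cite{cgr2026}. By Lemma~\ref{lem:flat}, its inner product with $\m Q$ is $o(n)$. Therefore
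\[
\langle\m Q,\m G\rangle\ge(0.005-0.0018-o(1))\,n .
\]
If $\|\m B-\m G\|_F\le10^{-3}\|\m G\|_F$, then $\|\m B\|_F\le1.12\sqrt n$ and, for large $n$, $|\langle\m Q,\m B\rangle|\ge0.002\,n$. Lemma~\ref{lem:flat} now gives $\sqrt n=O(w^{1/4}(\log n)^{7/2})$, which is the claim.
\end{IEEEproof}

The matrix $\m M$ itself has a real chainable factorization with $O(n\log n)$ parameters. Butterfly structure and good conditioning therefore do not imply that the inverse is compressible in this format. Theorem~\ref{thm:lower} does not cover sums of products of several butterflies, and the truncated Neumann series in its proof is an accurate approximation of that kind.

\section{Conclusion}

Taking the real part of a butterfly preserves fast multiplication, but it makes the inversion problem as hard as a general sparse linear system. This already happens for a cosine transform with one phase per row and per column, and the same is true of circulant-plus-diagonal matrices. For polynomially bounded condition number and inverse-polynomial error, submatrices of the DFT are as hard too. These are worst-case reductions and not superlinear lower bounds. The unconditional bound of Theorem~\ref{thm:lower} concerns butterfly mosaics. Together, the results show that a guarantee for a near-linear direct butterfly solver must either use further properties of the operator or apply to all sparse systems. We do not know whether Theorem~\ref{thm:sub} holds for lengths that are powers of two with only polylogarithmic overhead.

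\end{document}
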